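\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\nS}{\nabla_{\Sigma}}
\newcommand{\Bn}{\boldsymbol n}
\newcommand{\D}{\mathcal D}

\title{Sharp Maximum-Norm Rates for the Minimum-Surface Regularization of Total-Variation Minimization on Cubes of Dimension at Most Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton and fixed-point solvers for the Rudin--Osher--Fatemi (ROF) model replace $|\nabla u|$ by the minimum-surface integrand $\sqrt{|\nabla u|^2+\beta}$. The usual bound for the resulting error is $O(\beta^{1/4})$ in $L^2$. We determine the exact worst-case order on the unit cube of dimension $d\le6$, for a fixed penalization parameter. For bounded data, which may be discontinuous, the error is $O(\beta^{(d+1)/(4d+2)})$ in the maximum norm. For planar images this is $O(\beta^{3/10})$. For data in $C^{0,\gamma}$ the same formula holds with $d$ replaced by $1+(d-1)(1-\gamma)/(1+\gamma)$. Examples show that none of these exponents can be improved, even in $L^1$. For bounded data of bounded variation and $d\le3$, the sharp order in $L^2$ is $\beta^{1/3}$. For bounded data we also obtain algebraic rates, not claimed to be sharp, for the Lagrange multiplier and for the primal-dual finite element method. The proofs rest on a decay estimate for the elliptic block in the preconditioner of Tai, Winther, Zhang and Zheng.
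\end{abstract}

\section{Introduction}

Total variation is a standard penalty for recovering an image with edges from noisy data. For an image $f$ on $\Omega=(0,1)^d$ and a penalization parameter $\alpha>0$, the ROF model \cite{ROF} takes as the restored image the minimizer $u_0\in BV(\Omega)\cap L^2(\Omega)$ of
\begin{equation}
E_0(v)=\alpha\int_\Omega|Dv|+\frac12\int_\Omega(v-f)^2\,dx .
\end{equation}
Since $E_0$ is not differentiable, many solvers work instead with
\begin{equation}\label{eq:Eb}
E_\beta(v)=\alpha\int_\Omega\sqrt{|Dv|^2+\beta}+\frac12\int_\Omega(v-f)^2\,dx,\qquad\beta>0 .
\end{equation}
After a vertical stretching, the first term is a multiple of the area of the graph of $v$. The minimizer $u_\beta$ formally satisfies
\begin{equation}\label{eq:EL}
u_\beta-\nabla\cdot\lambda_\beta=f,\qquad
\lambda_\beta=\frac{\alpha\nabla u_\beta}{\sqrt{|\nabla u_\beta|^2+\beta}}\quad\text{in }\Omega,\qquad
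\lambda_\beta\cdot\Bn=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Bn$ is the exterior normal.

The lagged diffusivity iteration \cite{VO}, the method of Chan, Golub and Mulet \cite{CGM}, and the Newton--Krylov method of Tai, Winther, Zhang and Zheng \cite{TWZZ} all compute $u_\beta$. In \cite{TWZZ}, every Newton system is preconditioned uniformly in $\beta$ and in the mesh size. In most of the experiments reported there, the number of nonlinear iterations still grows as $\beta$ decreases. One therefore wants $\beta$ as large as the required accuracy allows, and for this one has to know how far $u_\beta$ is from $u_0$.

Convergence as $\beta\to0$ was proved by Acar and Vogel \cite{AV}. Both energies are strongly convex and $0\le E_\beta-E_0\le\alpha\sqrt\beta$, which gives the classical estimate
\begin{equation}\label{eq:classical}
\|u_\beta-u_0\|_{L^2}\le\alpha^{1/2}\beta^{1/4}.
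\end{equation}
The same order appears for the total variation flow \cite{FOP}, and the same argument is used for the Huber regularization in recent work on Newton methods \cite[(2.3)]{BK}. We know of no better general rate for \eqref{eq:Eb}. This argument gives no pointwise information for discontinuous images. It also gives no rate for $\lambda_\beta$, and the multiplier of the limit problem is in general not unique.

The purpose of this paper is to find the true order. For $0\le\gamma\le1$, put
\begin{equation}\label{eq:exponents}
\kappa=\frac{1-\gamma}{1+\gamma},\qquad n=1+(d-1)\kappa,\qquad q=\frac{n+1}{4n+2},
\end{equation}
and let $C^{0,0}$ stand for $L^\infty$. We prove that if $d\le6$ and $\|f\|_{C^{0,\gamma}}\le M$, then
\begin{equation}\label{eq:main}
\|u_\beta-u_0\|_{L^\infty}\le C\beta^{q},\qquad
\|\lambda_\beta-\lambda_0\|_{L^2}\le C\beta^{1/(4n+2)} .
\end{equation}
Here $\lambda_0$ is a multiplier of the ROF model, and $C$ depends only on $d,\gamma,\alpha,M$. The exponent $q$ is the best possible for every such $d$ and $\gamma$. In the dimensions of practical interest, the sharp exponents of $\beta$ are as follows.
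\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
data & norm of $u_\beta-u_0$ & $d=1$ & $d=2$ & $d=3$\\ \hline
bounded & $L^\infty$ & $1/3$ & $3/10$ & $2/7$\\ \hline
Lipschitz & $L^\infty$ & $1/3$ & $1/3$ & $1/3$\\ \hline
bounded and of bounded variation & $L^2$ & $1/3$ & $1/3$ & $1/3$\\ \hline
\end{tabular}
\end{center}
The order $\beta^{1/3}$ is attained by a fixed smooth image. For $d\ge2$ we also show that \eqref{eq:classical} has the best order possible with a constant independent of $f$. Finally, \eqref{eq:main} yields error estimates for the image and the multiplier in the primal-dual finite element method of \cite{TWZZ}, whose error analysis was left open there.

The starting point is the identity $2\beta\,\partial_\beta u_\beta=u_\beta-S^{-1}u_\beta$, where $S$ is the continuous version of the elliptic block in the preconditioner of \cite{TWZZ}. We regard $S$ as a weighted Laplacian on the graph of $u_\beta/\sqrt\beta$. Its weight is small where the graph is nearly vertical. A Harnack inequality shows that any other part of the graph must lie over a definite volume of $\Omega$, and this limits how far $S^{-1}$ can act in the vertical direction. In the extremal examples, a narrow ledge winds up an otherwise nearly vertical graph.

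Several tools come from earlier work. The stretched graph is used in \cite{ES,Ilm} for mean curvature flow. The regularity theory of almost minimal boundaries was applied to the ROF model in \cite{CCN1,CCN2}, and Harnack inequalities on minimal surfaces go back to \cite{BG}. We also use De Giorgi's iteration and the truncation method of \cite{BoGa}.

Section \ref{sec:model} derives the identity above, and Section \ref{sec:geo} studies the graph. Section \ref{sec:lin} contains the estimates for $S$. The error estimates are proved in Section \ref{sec:err}, and the examples showing sharpness are in Section \ref{sec:ex}. Section \ref{sec:concl} records what remains open.

\section{The primal-dual model and its derivative in $\beta$}\label{sec:model}

We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^1$, $L^2$ and $L^\infty$. As in \cite{TWZZ}, let
\[
|p|_\beta=\sqrt{|p|^2+\beta},\qquad H(p)=\frac1{|p|_\beta}\Big(I-\frac{pp^{\top}}{|p|_\beta^2}\Big).
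\]
Positive constants $c,C$ may change from line to line, and $a\simeq b$ means $cb\le a\le Cb$. Up to the end of Section \ref{sec:err} we assume
\begin{equation}\label{eq:A}
1\le d\le6,\qquad0\le\gamma\le1,\qquad\|f\|_{C^{0,\gamma}(\Omega)}\le M,
\end{equation}
and constants depend only on $d,\gamma,\alpha,M$ unless we say otherwise.

For $f\in L^2$ and $\beta>0$, the multiplier $\lambda_\beta$ is defined as the maximizer of the dual functional
\[
\sqrt\beta\int_\Omega\sqrt{\alpha^2-|\lambda|^2}\,dx-\frac12\|f+\nabla\cdot\lambda\|^2
\]
over $\lambda\in H(\mathrm{div})$ with $|\lambda|\le\alpha$ and $\lambda\cdot\Bn=0$. This functional is strongly concave, so $\lambda_\beta$ depends continuously on $f$. It satisfies $u_\beta-\nabla\cdot\lambda_\beta=f$, and all of \eqref{eq:EL} holds when $u_\beta$ is Lipschitz.

We make three standard reductions.

First, replacing $(f,u,\lambda,\beta)$ by $(f/\alpha,u/\alpha,\lambda/\alpha,\beta/\alpha^2)$ makes $\alpha=1$. We then put $\eps=\sqrt\beta$.

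Second, even reflection turns the problem into the same problem on the torus $\T=\R^d/(2\mathbb Z)^d$. For $\beta\ge0$ the map $f\mapsto u_\beta$ is nonexpansive in $L^2$. It preserves order and mean values and commutes with adding constants, so it is also nonexpansive in $L^\infty$ and $L^1$ \cite{CT}. Since it commutes with translations of $\T$,
\begin{equation}\label{eq:stab}
\|u_\beta\|_{C^{0,\gamma}}\le\|f\|_{C^{0,\gamma}},\qquad\int_\T|Du_\beta|\le C\int_\T|Df| .
\end{equation}

Third, mollifying $f$ on $\T$ with a radial kernel increases neither right-hand side of \eqref{eq:stab}. It therefore suffices to prove uniform estimates for smooth $f$. In that case $u=u_\beta$ is Lipschitz by \eqref{eq:stab}, and hence smooth for $\beta>0$ by elliptic regularity. By the implicit function theorem it depends smoothly on $\eps$.

Up to the end of Section \ref{sec:lin}, we take $\alpha=1$, $0<\eps\le1$ and $f$ smooth, and integrals without a domain are over $\T$. Let $\Sigma$ be the graph of $t=u/\eps$, and set
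\begin{equation}\label{eq:notation}
\theta=\frac1{\sqrt{1+|\nabla t|^2}},\qquad z=\theta\nabla t,\qquad
|\nS\phi|^2=|\nabla\phi|^2-(z\cdot\nabla\phi)^2 .
\end{equation}
Then $z=\lambda_\beta$, and $\nu=(-z,\theta)$ is the upward unit normal of $\Sigma$. Functions on $\T$ are regarded as functions on $\Sigma$, and $\nS$ is the tangential gradient. In particular $|\nS t|\le1$. The mean curvature of $\Sigma$ is
\begin{equation}\label{eq:F}
F=-\nabla\cdot z=f-u,\qquad\|F\|_{C^{0,\gamma}}\le2M .
\end{equation}
Since $H(\nabla u)=\eps^{-1}\theta(I-zz^\top)$, the operator $S=I-\nabla\cdot(H(\nabla u)\nabla)$ has the form
\begin{equation}\label{eq:S}
\langle S\phi,\psi\rangle=\int\phi\psi\,dx+\frac1\eps\int\theta\,\nS\phi\cdot\nS\psi\,dx .
\end{equation}

\begin{lem}[Derivative of the solution]\label{lem:der}
Let $v=S^{-1}t$. Then
\[
\eps\,\partial_\eps u=\eps(t-v),\qquad|\eps\,\partial_\eps z|\le\theta|\nS v| .
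\]
\end{lem}
\begin{proof}
Write a dot for $\eps\partial_\eps$. The field $p/\sqrt{|p|^2+\eps^2}$ is homogeneous of degree zero in $(p,\eps)$, so $\dot z=H(\nabla u)\nabla(\dot u-u)$. From $\dot u=\nabla\cdot\dot z$ we get $S(u-\dot u)=u$, which is the first claim. It follows that $\dot z=-\theta(I-zz^\top)\nabla v$. The second claim holds because $0\le I-zz^\top\le I$.
\end{proof}

We shall also need an identity on $\Omega$. Let $z$ be any field with $|z|\le1$, $z\cdot\Bn=0$ and $g:=f+\nabla\cdot z\in L^2$. For Lipschitz $\varphi$, integration by parts gives
\begin{equation}\label{eq:D}
\begin{gathered}
E_\beta(\eps\varphi)=\eps\int_\Omega\D(\varphi)\,dx+\frac12\|\eps\varphi-g\|^2+\text{const},\\
\D(\varphi):=\sqrt{1+|\nabla\varphi|^2}-z\cdot\nabla\varphi-\sqrt{1-|z|^2}\ \ge0 .
\end{gathered}
\end{equation}

\section{Geometry of the stretched graph}\label{sec:geo}

The slope of $t$ is not bounded as $\eps\to0$. Over its own tangent planes, however, $\Sigma$ is uniformly regular. This is the only place where $d\le6$ is used.

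\begin{lem}[Uniform charts]\label{lem:chart}
There is $r_0\in(0,1/4]$, depending only on $d$ and $M$, with the following property. Let $\xi\in\Sigma$, and take orthonormal coordinates $(y,y_{d+1})$ centered at $\xi$ with last axis $\nu(\xi)$. Then $\Sigma$ contains the graph of a smooth function $Y$ on $B_{r_0}=\{|y|<r_0\}$ with $Y(0)=0$ and $|\nabla Y|\le1$.
\end{lem}
\begin{proof}
Lift $t$ to $\R^d$, and let $E\subset\R^{d+1}$ be its subgraph. The unit field $(x,s)\mapsto\nu(x)$ is the outer normal on $\partial E$ and has divergence $F$. By the divergence theorem, the perimeter satisfies
\[
P(E;B)\le P(E';B)+\Lambda|E\triangle E'|\qquad\text{whenever }E\triangle E'\Subset B,
\]
for every ball $B$, with $\Lambda=2M$.

We use the following facts \cite[Chapters 21, 26 and 28]{Maggi}. A sequence of sets satisfying this inequality with $\Lambda_j\to0$ has a subsequence converging locally to a perimeter minimizer. Limits of boundary points are boundary points, and the normals converge if the limit point is regular. In $\R^{d+1}$ with $d+1\le7$, a perimeter minimizer with nonempty boundary is a half-space \cite{Simons}.

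We claim that there is $r_1=r_1(d,M)>0$ such that $|\nu(\xi)-\nu(\xi')|\le1/2$ for all $\xi,\xi'\in\Sigma$ with $|\xi-\xi'|\le r_1$. If not, take violating graphs and points with $|\xi_j-\xi_j'|\to0$. Translate $\xi_j$ to the origin and dilate by $|\xi_j-\xi_j'|^{-1}$. A subsequence converges to a half-space, and both normals converge to its normal. This is a contradiction.

Since $\Sigma$ is closed and smooth, the claim allows its local graph at $\xi$ to be continued, with slope at most one, over $B_{r_1/2}$.
\end{proof}

For $x\in\T$, take the chart at $\xi=(x,t(x))$. Let $\mathsf x(y)\in\T$ be the horizontal projection of the point $(y,Y(y))$, and put $U_r(x)=\mathsf x(B_r)$ for $r\le r_0$. The map $\mathsf x$ is injective. For the distance measured along $\Sigma$, the set $U_r(x)$ lies between the balls of radii $r$ and $2r$ about $x$. Its area on $\Sigma$ is comparable to $r^d$, and $|t-t(x)|\le2r$ on it.

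Let $e=(e',e_{d+1})$ be the original vertical unit vector written in the chart, and put
\[
\vartheta=e_{d+1}-e'\cdot\nabla Y=\theta\sqrt{1+|\nabla Y|^2} .
\]
Then $\theta\le\vartheta\le\sqrt2\,\theta$ and $dx=\vartheta\,dy$. In the chart, \eqref{eq:F} reads
\[
-\nabla\cdot\frac{\nabla Y}{\sqrt{1+|\nabla Y|^2}}=G,\qquad G=F\circ\mathsf x .
\]
We differentiate this equation along $e'$. The derivative of $(y,Y(y))$ along $e'$ is $e-\vartheta\,\nu(\xi)$, and $e$ has no horizontal part. Therefore
\begin{equation}\label{eq:theta}
\nabla\cdot(a\nabla\vartheta)=e'\cdot\nabla G,\qquad|(e'\cdot\nabla)\mathsf x|\le\vartheta\qquad\text{in }B_{r_0},
\end{equation}
where the symmetric matrix $a$ has eigenvalues in $[2^{-3/2},1]$.

We recall three facts about a bounded, symmetric, uniformly elliptic matrix $a$; see \cite[Theorem 4.1]{HL} and \cite[Theorems 8.16--8.18]{GT}.
\begin{itemize}
\item[(E1)] If $\phi\ge0$ and $-\nabla\cdot(a\nabla\phi)\le g$ in $B_r$, then for every $p>0$,
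\[
\sup_{B_{r/2}}\phi\le C_p\Big(r^{-d}\int_{B_r}\phi^p\,dy\Big)^{1/p}+C_pr^2\|g\|_\infty .
\]
\item[(E2)] If $\phi\ge0$ and $\nabla\cdot(a\nabla\phi)=\nabla\cdot b+b_0\phi$ in $B_{4r}$, where $r\le1$ and $|b_0|\le C$, then $\sup_{B_r}\phi\le C(\inf_{B_r}\phi+r\|b\|_\infty)$.
\item[(E3)] If $d\le3$, the solution operator of the homogeneous Dirichlet problem on a ball is bounded from $L^2$ to $L^\infty$. By duality it is bounded from $L^1$ to $L^2$.
\end{itemize}

\begin{lem}[Harnack inequality for the weight]\label{lem:harnack}
There is $c_0\in(0,r_0/4]$ such that, with $r(x)=c_0\theta(x)^\kappa$, we have $\theta\simeq\theta(x)$ on $U_{r(x)}(x)$ for every $x\in\T$.
\end{lem}
\begin{proof}
If $\gamma=1$, then $\kappa=0$, and \eqref{eq:theta} gives $|e'\cdot\nabla G|\le2M\vartheta$. The claim follows from (E2) with $b=0$.

Let $\gamma<1$, and put $\Theta(R)=\sup_{B_R}\vartheta$. Let $\Pi$ be the orthogonal projection onto $(e')^\perp$. Then $e'\cdot\nabla G=\nabla\cdot b$ with $b=(G-G\circ\Pi)e'$. If $e'=0$, then $b=0$. Otherwise each $y\in B_R$ equals $\Pi y+se'$ with $|s|\le R/|e'|$. By \eqref{eq:F} and \eqref{eq:theta},
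\[
|b(y)|\le C|e'|\big(R\,\Theta(R)/|e'|\big)^\gamma\le C\big(R\,\Theta(R)\big)^\gamma .
\]
For $4R\le r_0$, (E2) and Young's inequality give
\[
\Theta(R)\le C\inf_{B_R}\vartheta+CR^{1+\gamma}\Theta(4R)^\gamma
\le C\inf_{B_R}\vartheta+CR^{1/\kappa}+\tfrac12\,4^{-1/\kappa}\,\Theta(4R).
\]
Apply this with $R=r,4r,\dots,4^{k-1}r$, where $r_0/4<4^kr\le r_0$. The infimum does not increase with $R$, the two resulting series are geometric, and the last term is at most $\sqrt2\,4^{-k/\kappa}\le Cr^{1/\kappa}$. Hence
\[
\Theta(r)\le C\inf_{B_r}\vartheta+Cr^{1/\kappa}.
\]
For $r=r(x)$ and small $c_0$, the last term is at most $\theta(x)/2\le\Theta(r)/2$ and can be absorbed.
\end{proof}

Consequently, for $\psi$ supported in $U_{r(x)}(x)$,
\begin{equation}\label{eq:local}
\int\theta\,\nS\phi\cdot\nS\psi\,dx=\theta(x)^2\int_{B_{r(x)}}\tilde a\,\nabla_y\phi\cdot\nabla_y\psi\,dy,
\end{equation}
where $\tilde a$ is symmetric with eigenvalues in $[c,C]$. On this set $dx\simeq\theta(x)\,dy$. The number $n$ enters through the relation
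\begin{equation}\label{eq:n}
\theta(x)\,r(x)^{d-1}\simeq\theta(x)^n .
\end{equation}

\section{Estimates for the linearized problem}\label{sec:lin}

Throughout this section,
\[
\rho=\eps^{1/(2n+1)},\qquad v=S^{-1}t .
\]
For a finite measure $\mu$ on $\R$, let $\mu^*(\tau)=\sup_{R>0}\mu([\tau-R,\tau+R])/(2R)$. We use the maximal inequality $|\{\mu^*>k\}|\le3\mu(\R)/k$.

\begin{lem}[Mean value inequality]\label{lem:mean}
Let $\phi\ge0$ be Lipschitz with $-\nabla\cdot(H(\nabla u)\nabla\phi)\le0$ weakly in $\{t>s\}$. Let $\mu$ be the image under $t$ of the measure $\phi^2dx$ on $\{t>s\}$. If $0<\delta\le1$ and $t(x)\ge s+\delta$, then
\[
\theta(x)^n\phi(x)^2\le C\delta^{1-d}\mu^*(t(x)).
\]
\end{lem}
\begin{proof}
Take $r=\delta r(x)$. On $U_r(x)$ we have $|t-t(x)|\le2r<\delta$, so $U_r(x)\subset\{t>s\}$. By \eqref{eq:local} and (E1),
\[
\phi(x)^2\le\frac C{r^d\theta(x)}\int_{U_r(x)}\phi^2\,dx\le\frac{C\mu^*(t(x))}{r^{d-1}\theta(x)} .
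\]
Now use \eqref{eq:n}.
\end{proof}

The next lemma is the main step. It says that subsolutions of $S$ lose half their size over a height of order $\rho^{-n}$.

\begin{lem}[Vertical decay]\label{lem:decay}
There is a constant $K\ge1$ such that the following holds with $\ell=K\rho^{-n}$. If $\phi$ is smooth, and $S\phi\le0$ and $\phi\le1$ in $\{t>s\}$, then $\phi\le1/2$ in $\{t>s+\ell\}$.
\end{lem}
\begin{proof}
For $j\ge0$, put
\[
s_j=s+(1-2^{-j})\ell,\qquad\phi_j=\big(\phi-\tfrac12(1-2^{-j})\big)_+,\qquad
m_j=\int_{\{t>s_j\}}\phi_j^2\,dx .
\]
Then $m_0\le2^d$, and we must show that $m_j\to0$. We may assume that all $m_j$ are positive. The truncation levels are nonnegative, so each $\phi_j$ satisfies the hypothesis of Lemma \ref{lem:mean} in $\{t>s_j\}$. Let $\mu_j$ be the corresponding measure, which has mass $m_j$.

Put $\ell_j=s_{j+1}-s_j=2^{-j-1}\ell$ and
\[
I_j=\big\{\tau\in[s_j+\ell_j/2,\,s_{j+1}]:\ \mu_j^*(\tau)\le12m_j/\ell_j\big\}.
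\]
The maximal inequality gives $|I_j|\ge\ell_j/4$. Suppose that $t(x)\in I_j$ and $\phi_{j+1}(x)>0$. Then $\phi_j(x)\ge2^{-j-2}$. Lemma \ref{lem:mean} with $\delta=2^{-j-2}\le\ell_j/2$ gives
\begin{equation}\label{eq:small}
\theta(x)^n\le C\,2^{(d+2)j}\,m_j/\ell .
\end{equation}

We choose a cutoff that varies only at these heights, namely
\[
\zeta(x)=|I_j\cap(-\infty,t(x))|\,/\,|I_j| .
\]
It vanishes for $t\le s_j+\ell_j/2$ and equals one for $t\ge s_{j+1}$. Also $|\nS\zeta|\le4\ell_j^{-1}1_{I_j}(t)$ almost everywhere. Test $S\phi\le0$ with $\zeta^2\phi_{j+1}$, and use $\phi\,\phi_{j+1}\ge\phi_{j+1}^2$ together with
\[
\nS\phi\cdot\nS(\zeta^2\phi_{j+1})=|\nS(\zeta\phi_{j+1})|^2-\phi_{j+1}^2|\nS\zeta|^2 .
\]
By \eqref{eq:S} and \eqref{eq:small}, we obtain
\[
m_{j+1}\le\frac1\eps\int\theta\,\phi_{j+1}^2|\nS\zeta|^2dx
\le\frac{C\,2^{(d+4)j}}{\eps\,\ell^{2+1/n}}\,m_j^{1+1/n}
=CK^{-2-1/n}\,2^{(d+4)j}\,m_j^{1+1/n}.
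\]
For large $K$, induction gives $m_j\le2^d\,2^{-(d+4)nj}$.
\end{proof}

\begin{lem}[Maximum-norm bound]\label{lem:sup}
We have $\|t-v\|_\infty\le C\rho^{-n}$.
\end{lem}
\begin{proof}
Suppose that $t-v$ has a positive maximum $m$, attained at $x_0$. Put $s=t(x_0)-2\ell$ and $\phi=(s-v)/m$. In $\{t>s\}$ we have
\[
S\phi=(s-t)/m\le0,\qquad\phi\le(t-v)/m\le1 .
\]
Lemma \ref{lem:decay} gives $1-2\ell/m=\phi(x_0)\le1/2$, so $m\le4\ell$. Replacing $f$ by $-f$ bounds $v-t$.
\end{proof}

For the remaining two lemmas we use that $v$ minimizes $\|t-\phi\|^2+\eps^{-1}\int\theta|\nS\phi|^2dx$. Given a Borel set $Z\subset\R$ of finite measure, take $\phi=t-|Z\cap(-\infty,t)|$. This gives
\begin{equation}\label{eq:Z}
\|t-v\|^2+\frac1\eps\int\theta|\nS v|^2dx\le2^d|Z|^2+\frac1\eps\int_{\{t\notin Z\}}\theta\,dx .
\end{equation}

\begin{lem}[Flux bound]\label{lem:flux}
We have $\int\theta^2|\nS v|^2dx\le C\rho^2$.
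\end{lem}
\begin{proof}
Let $Z=t(\{\theta\ge\rho\})$. Apply Lemma \ref{lem:mean} with $\phi=1$, $\delta=1$ and $s=\min t-1$. With the maximal inequality it gives $|Z|\le C\rho^{-n}$. Since $\eps\rho^{-2n}=\rho$, \eqref{eq:Z} yields $\int\theta|\nS v|^2dx\le C\rho$. Hence the set $\{\theta<\rho\}$ contributes at most $C\rho^2$.

For an interval $I$, test $Sv=t$ with $|I\cap(-\infty,v)|$. By Lemma \ref{lem:sup},
\[
\int_{\{v\in I\}}\theta|\nS v|^2dx\le\eps\|t-v\|_1|I|\le C\rho^{n+1}|I| .
\]
Fix $x$ with $\theta(x)\ge\rho$, and put $r=r(x)$ and $\omega=\rho^{n+1}\theta(x)^{-2}$. By \eqref{eq:local},
\begin{equation}\label{eq:trunc}
\int_{B_r\cap\{v\in I\}}|\nabla_yv|^2dy\le C\omega|I| .
\end{equation}
Let $\bar v$ be a median of $v$ on $B_r$. The Poincar\'e inequality for the truncation of $v-\bar v$ to $[-k,k]$ gives
\[
k^2\,|\{y\in B_r:|v-\bar v|\ge k\}|\le Cr^2\omega k\qquad(k>0).
\]
Thus the mean of $|v-\bar v|^{1/2}$ over $B_r$ is at most $C(\omega r^{2-d})^{1/2}$. Moreover,
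\[
|\nabla\cdot(\tilde a\nabla v)|\le C\rho^{n+1}/\theta(x)\le C\omega r^{-d}.
\]
By (E1) with $p=1/2$, we have $|v-\bar v|\le C\omega r^{2-d}$ on $B_{r/2}$. Using \eqref{eq:trunc} once more, and then \eqref{eq:n}, we find
\[
\int_{U_{r/2}(x)}\theta^2|\nS v|^2dx\le C\theta(x)^3\omega^2r^{2-d}
\le C\Big(\frac{\rho^{n+1}}{\theta(x)^n}\Big)^2\theta(x)r^d\le C\rho^2\,|U_{r/20}(x)| .
\]
Apply the Vitali covering lemma to the balls of radius $r(x)/10$ for the distance along $\Sigma$. It gives points $x_i$ for which the sets $U_{r(x_i)/2}(x_i)$ cover $\{\theta\ge\rho\}$ and the sets $U_{r(x_i)/20}(x_i)$ are disjoint. Summing over $i$ completes the proof.
\end{proof}

\begin{lem}[Data of bounded variation]\label{lem:bv}
If $d\le3$ and $\|f\|_\infty+\int_\Omega|Df|\le M$, then $\|t-v\|\le C\eps^{-1/3}$.
\end{lem}
\begin{proof}
The measure $\mu=(1+|\nabla F|)\,dx$ on $\T$ has mass at most $C$ by \eqref{eq:stab}. Put $R=r_0/4$. In the chart at any $x$, \eqref{eq:theta} and $dx=\vartheta\,dy$ give
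\[
\int_{B_R}\big(\vartheta+|\nabla\cdot(a\nabla\vartheta)|\big)\,dy\le\mu(U_R(x)).
\]
Split $\vartheta$ on $B_R$ into a function with zero boundary values and a solution of the homogeneous equation. Apply (E3) to the first part, and (E1) with $p=1$ to the absolute value of the second. This gives
\begin{equation}\label{eq:L2theta}
\int_{U_{R/2}(x)}\theta\,dx\le\int_{B_{R/2}}\vartheta^2dy\le C\mu(U_R(x))^2 .
\end{equation}

For $k\in\mathbb Z$, let $\mu_k=\mu(\{k-1<t<k+2\})$, so that $\sum_k\mu_k\le C$. Choose a maximal subset $\{x_i\}$ of $\{k\le t\le k+1\}$ that is $R/2$-separated along $\Sigma$. The sets $U_{R/2}(x_i)$ cover $\{k\le t\le k+1\}$. The sets $U_R(x_i)$ lie in $\{k-1<t<k+2\}$, and comparing areas shows that they have bounded overlap. Summing \eqref{eq:L2theta} gives
\[
\int_{\{k\le t\le k+1\}}\theta\,dx\le C\mu_k^2 .
\]
Let $Z$ be the union of the intervals $[k,k+1]$ with $\mu_k>\eps^{1/3}$. Then $|Z|\le C\eps^{-1/3}$ and $\int_{\{t\notin Z\}}\theta\,dx\le C\eps^{1/3}$. The claim follows from \eqref{eq:Z}.
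\end{proof}

\section{Error estimates}\label{sec:err}

We return to $\Omega=(0,1)^d$, to general $\alpha>0$, and to data that need not be smooth.

\begin{thm}\label{thm:main}
Let $d\le6$, $0\le\gamma\le1$ and $\|f\|_{C^{0,\gamma}}\le M$, and define $n,q$ by \eqref{eq:exponents}. There is a field $\lambda_0$ with $|\lambda_0|\le\alpha$, $\lambda_0\cdot\Bn=0$ and $u_0-\nabla\cdot\lambda_0=f$ such that, for all $\beta>0$,
\[
\|u_\beta-u_0\|_\infty\le C\beta^q,\qquad\|\lambda_\beta-\lambda_0\|\le C\beta^{1/(4n+2)} .
\]
The constant depends only on $d,\gamma,\alpha,M$.
\end{thm}
\begin{proof}
Rescale to $\alpha=1$. Since $u_\beta$ and $\lambda_\beta$ are uniformly bounded, we may assume $\beta\le1$. For smooth $f$, Lemmas \ref{lem:der}, \ref{lem:sup} and \ref{lem:flux} give
\[
\|\eps\,\partial_\eps u\|_\infty\le C\eps^{(n+1)/(2n+1)},\qquad\|\eps\,\partial_\eps z\|\le C\eps^{1/(2n+1)} .
\]
Integrating with respect to $d\eps/\eps$, we obtain for $0<\beta'<\beta$
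\[
\|u_\beta-u_{\beta'}\|_\infty\le C\beta^q,\qquad\|\lambda_\beta-\lambda_{\beta'}\|\le C\beta^{1/(4n+2)} .
\]
By mollification and continuity in $f$, these bounds hold for all $f$ in the statement. Now let $\beta'\to0$. Then $u_{\beta'}\to u_0$ by \eqref{eq:classical}, and $\lambda_{\beta'}$ converges in $L^2$ to some $\lambda_0$. Since $\nabla\cdot\lambda_{\beta'}=u_{\beta'}-f$, the convergence holds in $H(\mathrm{div})$. This gives the stated properties of $\lambda_0$.
\end{proof}

\begin{rem}
At every point, the approximate upper and lower limits of $u_\beta$ differ from those of $u_0$ by at most $C\beta^q$. Under the assumptions of the theorem, every jump of $u_0$ higher than $2C\beta^q$ is therefore a true discontinuity of $u_\beta$ at exactly the same place.
\end{rem}

\begin{thm}\label{thm:bv}
Let $d\le3$ and $\|f\|_\infty+\int_\Omega|Df|\le M$. Then $\|u_\beta-u_0\|\le C\beta^{1/3}$ for all $\beta>0$, with $C$ depending only on $d,\alpha,M$.
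\end{thm}
\begin{proof}
Lemmas \ref{lem:der} and \ref{lem:bv} give $\|\eps\,\partial_\eps u\|\le C\eps^{2/3}$. Integrate and pass to the limit as above.
\end{proof}

For such images, an $L^2$ tolerance $\eta$ is met with $\beta\simeq\eta^3$, whereas \eqref{eq:classical} asks for $\beta\simeq\eta^4$.

Now take a shape-regular simplicial mesh of $\Omega$ of size $h\le1$. In the primal-dual method of \cite[Section 3]{TWZZ}, the image $u_h$ minimizes $E_\beta$ among continuous piecewise linear functions, and the multiplier is $\lambda_h=\alpha\nabla u_h/|\nabla u_h|_\beta$. We combine Theorem \ref{thm:main} with the mollification argument of \cite{Bartels,WL}.

\begin{thm}\label{thm:fem}
Under the assumptions of Theorem \ref{thm:main}, for $0<\beta\le1$,
\[
\|u_h-u_0\|\le C\big(\beta^q+h^{1/4}\big),\qquad
\|\lambda_h-\lambda_0\|\le C\big(\beta^{1/(4n+2)}+(h/\beta)^{1/4}\big),
\]
where $C$ depends also on the shape regularity. In particular, $\beta=h^{(2n+1)/(2n+3)}$ gives $\|\lambda_h-\lambda_0\|\le Ch^{1/(4n+6)}$.
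\end{thm}
\begin{proof}
It suffices to compare $(u_h,\lambda_h)$ with $(u_\beta,\lambda_\beta)$, for $\alpha=1$ and smooth $f$. Note that $\|\nabla u_\beta\|_1\le E_\beta(0)\le C$.

Let $\tilde u$ be the mollification of $u_\beta$ on $\T$ at scale $\delta=h^{1/2}$, and let $I_h\tilde u$ be its nodal interpolant. By Jensen's inequality, mollification does not increase the first term of $E_\beta$. Also $\|\tilde u-u_\beta\|_1\le C\delta$. On each element, $|D^2\tilde u|$ is at most $C\delta^{-d-1}$ times the integral of $|\nabla u_\beta|$ over a $\delta$-neighborhood of the element. Hence $\|\tilde u-I_h\tilde u\|_{W^{1,1}}\le Ch/\delta$. All these functions are bounded by $M$, so
\[
E_\beta(u_h)-E_\beta(u_\beta)\le E_\beta(I_h\tilde u)-E_\beta(u_\beta)\le Ch^{1/2}.
\]
Use \eqref{eq:D} with $z=\lambda_\beta$ and $g=u_\beta$. If $\nu_h$ is the upward unit normal of the graph of $u_h/\eps$, then $\D(u_h/\eps)\ge1-\nu\cdot\nu_h\ge\frac12|\lambda_h-\lambda_\beta|^2$. Therefore
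\[
\eps\|\lambda_h-\lambda_\beta\|^2+\|u_h-u_\beta\|^2\le Ch^{1/2}. \qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

In this section $\alpha=1$ and $d\ge1$ is arbitrary. Other values of $\alpha$ follow by scaling. All the data we construct have the form
\begin{equation}\label{eq:cal}
f=-\nabla\cdot z,\qquad|z|\le1,\qquad z\cdot\Bn=0 .
\end{equation}
Then $\int_\Omega f\phi\,dx\le\int_\Omega|D\phi|$ for all $\phi$, so $u_0=0$ and the error is $u_\beta$ itself.

\subsection{A smooth image}

\begin{example}\label{ex:smooth}
Take $z=\zeta(x_d)e_d$, where $\zeta\in C_c^\infty(0,1)$, $0\le\zeta\le1$, and $\zeta=1$ on $[1/4,3/4]$. Then $u=u_\beta$ depends only on $x_d$, and integrating \eqref{eq:EL} gives
\[
\frac{u'}{\sqrt{u'^2+\eps^2}}=\zeta+\int_0^{x_d}u .
\]
Let $m=\|u\|_1$, and suppose that $m\le1/2$. On $[1/4,3/4]$ the right-hand side is at least $1-m$. Thus $m>0$ and $u'\ge\eps/(2\sqrt{2m})$ there. Integrating $|u|$ over this interval gives $m\ge c\eps/\sqrt m$. Hence $\|u_\beta-u_0\|_1\ge c\beta^{1/3}$ for all $\beta\le1$. This shows that Theorem \ref{thm:bv} is sharp, and that more smoothness of $f$ does not improve the order $\beta^{1/3}$.
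\end{example}

\subsection{Layered images}

Write $x=(x',x_d)$. We cut $\Omega$ into finitely many slabs perpendicular to $e_d$ and prescribe a smooth function $t$ in each. The quantities $\theta$, $z$ and $\nS$ are defined from this $t$ by \eqref{eq:notation}, and $f=-\nabla\cdot z$.

At each interface we shall have, uniformly, $t\to+\infty$ from below, $t\to-\infty$ from above, $z\to e_d$ and $f\to0$. We shall also have $z\cdot\Bn=0$ on $\partial\Omega$. Then \eqref{eq:cal} holds, and $\|f\|_{C^{0,\gamma}}$ is at most twice the largest of the norms on the slabs.

The lowest and highest slabs are \emph{caps}, with thicknesses in $[1/4,3/4]$. On a lowest slab of thickness $a$, take
\[
t=-\frac{2a}\pi\log\cos\frac{\pi x_d}{2a},\qquad z=\sin\frac{\pi x_d}{2a}\,e_d,\qquad f=-\frac\pi{2a}\cos\frac{\pi x_d}{2a}.
\]
On a highest slab of thickness $a$, take $-t(1-x_d)$. In a cap, $|\{|t|\ge s\}|\le Ce^{-s}$. The other slabs are of the following kind.

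\begin{example}[A layered slab]\label{ex:layer}
Consider the slab $b<x_d<b+w$, where $w\le1/2$. Choose integers $N\ge1$ and $L\ge2$, and put
\[
r=1/N,\qquad A=w/L,\qquad\rho=A/r,\qquad J=LN^{d-1},\qquad T=Jr .
\]
From now on $\rho$ denotes this ratio, and we require $\rho\le1$. Note that
\begin{equation}\label{eq:vol}
\rho\,r^{d-1}T=w .
\end{equation}
Divide $(0,1)^{d-1}$ into cubes of side $r$; for $d=1$ there is a single cube, which is a point. Order the cubes so that consecutive ones share a face. Run through this list $L$ times, alternately forwards and backwards. This gives cubes $Q_1,\dots,Q_J$, each equal or adjacent to the next.

At time $jr$, we lay a brick of thickness $A$ over $Q_j$. With $y=(x',\tau)$, the resulting height is
\[
X^0(y)=A\,\#\{j:\ x'\in Q_j,\ jr\le\tau\}.
\]
Extend $X^0$ in $x'$ by even reflection, and set
\[
X=X^0*\Phi_r,\qquad\Phi_r(y)=(\pi r)^{-d}\prod_{i=1}^d\operatorname{sech}(y_i/r).
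\]
We have $|D^k\Phi_r|\le Cr^{-k}\Phi_r$ and $|X^0(y)-X^0(\tilde y)|\le A(2+|y-\tilde y|/r)$. Moreover, $\partial_\tau X^0$ is a positive measure. Hence
\begin{equation}\label{eq:X}
X_\tau>0,\qquad|D^kX|\le CAr^{-k},\qquad|D^kX_\tau|\le Cr^{-k}X_\tau\qquad(1\le k\le3).
\end{equation}
Consider the boxes
\[
R_j=Q_j\times(jr,(j+1)r),\qquad R_j^+=(Q_j\cup Q_{j+1})\times(jr,(j+2)r)\quad(j<J).
\]
The $j$th brick alone contributes at least $cA/r$ to $X_\tau$ on $R_j^+$, so $X_\tau\simeq\rho$ there. For $s\ge0$, both $X(x',-s)$ and $w-X(x',T+s)$ are at most $e^{-s}$. The derivatives of $X$ tend to zero as $|\tau|\to\infty$.

Define $t$ on the slab by $x_d=b+X(x',t(x))$. Its graph is the surface $x_d=b+X(y)$. With the right-hand sides evaluated at $y=(x',t(x))$, we have
\[
\theta=\frac{X_\tau}{\sqrt{1+|DX|^2}},\qquad
z=\frac{(-\nabla_{x'}X,\,1)}{\sqrt{1+|DX|^2}},\qquad
f=G:=\nabla_y\cdot\frac{DX}{\sqrt{1+|DX|^2}} .
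\]
The interface conditions follow from the decay of the derivatives, and the boundary condition follows from evenness. In the slab, $|\{|t|\ge T+s\}|\le2e^{-s}$.

By \eqref{eq:X} and $A\le r$,
\[
|G|\le CAr^{-2},\qquad|\nabla_{x'}G|\le Cr^{-2},\qquad|G_\tau|\le Cr^{-2}X_\tau,\qquad|\nabla t|\le C/X_\tau .
\]
Thus $|f|\le C\rho/r$ and $|\nabla f|\le Cr^{-2}$. By interpolation, on the slab,
\begin{equation}\label{eq:holder}
\|f\|_{C^{0,\gamma}}\le C\big(\rho/r+\rho^{1-\gamma}r^{-1-\gamma}\big).
\end{equation}
All constants in this example depend only on $d$.
\end{example}

The boxes $R_j$ form the ledge mentioned in the introduction. For small $\eps$, the function $u_\beta/\eps$ has to follow $t$ along its whole length.

\begin{lem}[Lower bound]\label{lem:lower}
Let $f$ be assembled from $m$ slabs, one of which is layered with parameters $w,\rho,r,T$. There are $\delta,c>0$, depending only on $d,m,w$, such that
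\begin{equation}\label{eq:cond}
\eps T^2\le\delta\rho\qquad\text{and}\qquad|\{x\in\Omega:|t|\ge2T\}|\le\delta\rho
\end{equation}
imply $\|u_\beta\|_1\ge c\,\eps T$.
\end{lem}
\begin{proof}
Constants in this proof depend only on $d,m,w$. Since $f$ is Lipschitz, so is $\varphi=u_\beta/\eps$.

In each slab, truncate $t$ to $[-2T,2T]$. Add constants so that the pieces join to a Lipschitz function $\hat t$ with $|\hat t|\le4mT$. We have $\D(\hat t)=0$ where $|t|<2T$, and $\D(\hat t)\le1$ almost everywhere else. Apply \eqref{eq:D} with $g=0$. The minimality of $u_\beta$ and \eqref{eq:cond} give
\begin{equation}\label{eq:Dsmall}
\int_\Omega\D(\varphi)\,dx\le\int_\Omega\D(\hat t)\,dx+\frac\eps2\|\hat t\|^2\le C\delta\rho .
\end{equation}

Let $p=\nabla(\varphi-t)$, $\sigma=|\nS(\varphi-t)|$ and $\chi=\theta^{-1}+z\cdot p$. Direct calculation gives
\[
1+|\nabla\varphi|^2=\chi^2+\sigma^2,\qquad z\cdot\nabla\varphi+\theta=\chi .
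\]
Since $\sigma\ge\theta|p|$, we have $\chi\le(1+\sigma)/\theta$. The expression $\sqrt{\chi^2+\sigma^2}-\chi$ is nonincreasing in $\chi$, so
\[
\D(\varphi)=\sqrt{\chi^2+\sigma^2}-\chi\ge\frac{\theta\sigma^2}{2+3\sigma}.
\]
For $\delta\le1$ it follows that
\begin{equation}\label{eq:sigma}
\sigma\le\sqrt\delta+\frac{5\,\D(\varphi)}{\sqrt\delta\,\theta}.
\end{equation}

In the chosen slab, put $\Psi(y)=(\varphi-t)(x',b+X(y))$, and let $\Psi_j$ be its mean over $R_j$. We have $|D\Psi|\le C\sigma$. On $R_j^+$ we have $\theta\simeq\rho$ and $dx\simeq\rho\,dy$. Each $R_j^+$ contains $R_j$ and $R_{j+1}$, and no point lies in more than two of the $R_j^+$. The Poincar\'e inequality, \eqref{eq:Dsmall}, \eqref{eq:sigma} and \eqref{eq:vol} give
\[
\sum_{j<J}|\Psi_{j+1}-\Psi_j|\le Cr^{1-d}\sum_{j<J}\int_{R_j^+}|D\Psi|\,dy
\le C\sqrt\delta\,r^{1-d}\big(Jr^d+\rho^{-1}\big)\le C\sqrt\delta\,T .
\]
Fix $\delta$ so that the last expression is at most $T/16$.

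The mean of $\varphi$ over $R_j$, in the variable $y$, is $(j+\frac12)r+\Psi_j$. For every real $s$ we have $\sum_{j=1}^J|jr-s|\ge JT/8$. Therefore
\[
\|\varphi\|_1\ge c\rho r^d\sum_{j=1}^J\big|(j+\tfrac12)r+\Psi_j\big|\ge c\rho r^d\,\frac{JT}{16}=\frac{cwT}{16}. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:sharp}
Let $\alpha=1$, $d\ge1$ and $0\le\gamma\le1$. There are $M_0,c>0$, depending only on $d$ and $\gamma$, with the following properties.
\begin{itemize}
\item[(i)] For every sufficiently small $\beta>0$ there is $f$ with $\|f\|_{C^{0,\gamma}}\le M_0$ and $\|u_\beta-u_0\|_1\ge c\beta^q$.
\item[(ii)] There is a single $f$ with $\|f\|_{C^{0,\gamma}}\le M_0$ such that $\limsup_{\beta\to0}\beta^{-q'}\|u_\beta-u_0\|_1=\infty$ for every $q'>q$.
\item[(iii)] If $d\ge2$, then for every sufficiently small $\beta>0$ there is a Lipschitz $f$, whose norm depends on $\beta$, with $\|u_\beta-u_0\|_1\ge c\beta^{1/4}$.
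\end{itemize}
\end{thm}
\begin{proof}
(i) Use two caps and one layered slab with $w=1/2$. For a large constant $K$, take
\[
\rho_*=K\eps^{1/(2n+1)},\qquad N=\lceil\rho_*^{-\kappa}\rceil,\qquad L=\lceil wN/\rho_*\rceil .
\]
If $\eps$ is so small that $\rho_*\le w/2$, then $\rho\simeq\rho_*$, $r\simeq\rho_*^\kappa$ and $T\simeq w\rho_*^{-n}$, with constants depending only on $d$. Since $\kappa\le1$ and $\kappa(1+\gamma)=1-\gamma$, \eqref{eq:holder} bounds $\|f\|_{C^{0,\gamma}}$ by a constant $M_0$. This constant does not depend on $w$ or $K$.

We have $\eps T^2/\rho\le CK^{-2n-1}$, so the first condition in \eqref{eq:cond} holds for large $K$. The second holds for small $\eps$, because its left-hand side is $O(e^{-T})$. Lemma \ref{lem:lower} gives
\[
\|u_\beta\|_1\ge c\,\eps^{1-n/(2n+1)}=c\beta^q .
\]

(ii) We construct $f_k$ and $\beta_k$ inductively, and write $\eta_k=\beta_k^{q+1/k}$. The image $f_k$ consists of a cap of thickness $1/4$, layered slabs of thicknesses $w_1,\dots,w_k$, and a cap filling the rest. Its first $k-1$ layered slabs are those of $f_{k-1}$.

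First choose $w_k\le2^{-k-1}$. For $k\ge2$, take it so small that
\[
\|f_k-f_{k-1}\|_1\le2^{-k}\min_{i<k}\eta_i
\]
for every new slab on which $|f_k|\le M_0$. This is possible because the upper cap depends continuously in $L^1$ on its thickness.

Next choose the parameters of the new slab as in (i). The other slabs are now fixed, and in them $|\{|t|\ge s\}|=O(e^{-s})$. The argument of (i) therefore gives the lower bound $c_k\beta^q$ for all small $\beta$, with $c_k>0$ independent of $\beta$. Choose $\beta_k\le1/k$ so small that this bound holds and $c_k\beta_k^q\ge2\eta_k$.

The $f_k$ converge in $L^1$ to some $f$ with $\|f\|_{C^{0,\gamma}}\le M_0$ and $\|f-f_k\|_1\le\eta_k$. The solution maps are nonexpansive in $L^1$. Hence $u_0=0$ and $\|u_{\beta_k}\|_1\ge\eta_k$ for this $f$, which proves (ii).

(iii) Use two caps and one layered slab with $w=1/2$ and $L=N$. Then $\rho=1/2$ and $T=N^{d-1}$. Take the largest $N$ with $\eps T^2\le\delta/2$. For small $\eps$, \eqref{eq:cond} holds and $T\simeq\eps^{-1/2}$. Lemma \ref{lem:lower} gives $\|u_\beta\|_1\ge c\eps^{1/2}$.
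\end{proof}

\section{Conclusions}\label{sec:concl}

On a cube of dimension $d\le6$, for fixed $\alpha$, the worst regularization error over a sufficiently large ball of $C^{0,\gamma}$ has exact order $\beta^{(n+1)/(4n+2)}$. This holds in every $L^p$ norm with $1\le p\le\infty$, and it includes bounded discontinuous data. For bounded data of bounded variation and $d\le3$, the exact order in $L^2$ is $\beta^{1/3}$. For bounded data the multipliers converge at an algebraic rate, and so do their finite element approximations when $\beta$ is suitably coupled to $h$.

We have not proved upper bounds for general domains or for $d\ge7$, and our constants are not uniform in $\alpha$. We make no claim that the rate for the multiplier or the powers of $h$ in Theorem \ref{thm:fem} are optimal.

\end{document}
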